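\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{tikz}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Copt}{C_{\max}^{*}}
\newcommand{\Mopt}{M^{*}}
\newcommand{\Bmem}{B_{\mathit{mem}}}

\title{Scheduling task trees for memory and makespan:\\
inapproximability from a comb}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns in-trees of tasks run on $p$ processors with a shared
memory. Marchal, Sinnen and Vivien proved that, when $p$ is part of the
input, no algorithm approximates both the makespan and the peak memory
within constant factors, even with unit weights. We give a proof of a few
lines that uses no lemma. A comb can keep $p$ processors busy, but it can
also be processed with three files, and a schedule that stores few files
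runs few tasks at a time. Combs also improve the earlier bounds for each
fixed $p\ge 2$: a makespan ratio $\alpha$ and a finite memory ratio
$\beta$, guaranteed on all unit-weight trees, must satisfy
$\alpha\beta\ge 2p/3$ and $\alpha\ge 2-1/p$. In addition, we shorten the
proof that the unit-weight decision problem, with $p$ in the input, is
NP-complete.
\end{abstract}

\section{Introduction}

In a task tree, every task reads the files written by its children and
writes one file for its parent. Such trees describe, among other
computations, the multifrontal factorization of sparse matrices. Working
on several branches at once saves time, but the files of all these
branches must then be stored together. One would like a schedule that is
nearly as fast as the fastest one and needs little more memory than the
most economical one.

The main theorem of Marchal, Sinnen and Vivien~\cite{MSV} says that such a
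schedule need not exist. Their proof was later much shortened in a journal
version written with Eyraud-Dubois~\cite{EMSV}, which gives the simplest
proof we know of. It rests on a lemma bounding the product of memory and
time, applied to trees whose optimal memory grows with their size.

We use instead a tree whose optimal memory is at most $3$. Every running
task holds a file, so on this tree a $\beta$-approximation for memory can
use at most $3\beta$ processors at a time, however many are available. It
then suffices that the tree has enough parallelism. All our results hold
for unit task durations and unit file sizes. They are:
\begin{itemize}
\item A short proof of the main theorem, at full strength, on trees with
  at most two children per node (Theorem~\ref{thm:main}). The ratios
  $(\alpha,\beta)$ for makespan and memory fail as soon as
  $p>6\alpha\beta$.
\item For each fixed $p\ge2$, the bounds $\alpha\beta\ge 2p/3$ and, when
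  $\beta$ is finite, $\alpha\ge 2-1/p$ (Theorem~\ref{thm:fixed}). They
  strengthen Theorems~3 and~4 of~\cite{EMSV}.
\item A shorter proof of the other theorem of~\cite{MSV}, NP-completeness
  when $p$ is part of the input (Theorem~\ref{thm:np}).
\end{itemize}

Section~\ref{sec:related} compares these proofs with earlier ones, and
Section~\ref{sec:model} fixes the model. The proofs are in
Section~\ref{sec:results}. The main one, in Section~\ref{sec:joint}, can
be read directly after the model.

\section{Background and Related Work}
\label{sec:related}

\subsection{Pebbling and scheduling}

Taken separately, the two objectives are well understood. Sequential
traversals of minimum memory go back to Sethi and Ullman~\cite{SU} for
expression trees and to Liu~\cite{Liu} for weighted trees. Hu~\cite{Hu}
minimized the makespan of in-trees of unit tasks, and Graham~\cite{Graham}
showed that list scheduling has makespan ratio at most $2-1/p$. Blumofe
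and Leiserson~\cite{BL} exhibited a conflict between time and space in a
different model, that of multithreaded computations. For recent heuristics
on general task graphs with a memory limit, see Lamprou et
al.~\cite{Lamprou}.

\subsection{Earlier proofs for task trees}

The inapproximability proof of~\cite{MSV} builds a two-parameter tree,
determines its optimal memory exactly, and estimates the average memory of
a fast schedule. In~\cite[Lemma~1]{EMSV}, the averaging becomes the
inequality $M\cdot\Cmax\ge 2n-1$ between the peak memory $M$ and the
makespan $\Cmax$ of any schedule of an $n$-node unit-weight tree. It is
applied to a root with $m$ children that have $m$ children each, for which
the optimal makespan is $3$ and the optimal memory is $2m$.

We keep the plan of these proofs: show a fast schedule, show an economical
one, and count. The count is reduced to the ordinary work bound, namely
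that $w$ unit tasks run at most $q$ at a time take time at least $w/q$.
This is a cruder use of the idea behind their lemma. It requires no
summation of file lifetimes, and our tree requires no tracking of files
that accumulate. The proof in~\cite{EMSV} is already short, and these two
steps are what we save on the main theorem.

The saving is larger for fixed $p$, where~\cite{EMSV} needs two further
constructions. One joins $\lceil p/2\rceil$ branches by a balanced binary
tree and gives $\alpha\beta\ge 2p/(\lceil\log_2p\rceil+2)$. The other,
through an exchange argument, gives $\beta\ge p-1$ when $\alpha=1$. Combs
replace both. From the first we borrow the ideas of charging two files to
a task and of letting the branches grow long.

Combs themselves are not new here. In~\cite[Sections~5.2 and~5.3]{MSV}, a
spine with a long chain at its bottom defeats one heuristic, and a comb of
sequential memory $3$ defeats another. Our observation is that such trees
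defeat every schedule. For NP-completeness we reuse the reduction
of~\cite{MSV}, with a slightly different scaling. Only the proof of its
converse direction is new.

\section{Model and objectives}
\label{sec:model}

\subsection{Application model}

We work in the \emph{Pebble Game model} of~\cite{MSV}. The input is a
rooted tree of $n$ tasks. A task takes one time unit and cannot start
before its children have finished. It has an output file of size one,
which is in memory from the start of the task to the end of its parent
(for the root, to its own end). No other memory is used. This is a special
case of the weighted model of~\cite{MSV}, so our lower bounds apply to
that model too.

\subsection{Platform model and objectives}

A schedule on $p$ processors gives each task a start time $s\ge0$. The
task runs during $[s,s+1)$, and at most $p$ tasks may run at any instant.
We call $[t-1,t)$ \emph{step} $t$, but start times need not be integers.
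The two objectives are:
\begin{itemize}
\item \textbf{Makespan.} The time $\Cmax$ at which the root finishes.
\item \textbf{Memory.} The largest number $M$ of files in memory at one
  instant.
\end{itemize}
Let $\Copt$ and $\Mopt$ be their separate minima over all schedules on $p$
processors. For $\alpha,\beta\ge1$, an \emph{$(\alpha,\beta)$-schedule} is
one with $\Cmax\le\alpha\Copt$ and $M\le\beta\Mopt$.

\section{Complexity results in the Pebble Game model}
\label{sec:results}

We treat the decision problem first and approximation second. The two
parts are independent.

\begin{definition}[BiObjectiveParallelTreeScheduling~\cite{MSV}]
The input consists of a tree and integers $p$, $B_{\Cmax}$ and $\Bmem$.
Decide whether some schedule on $p$ processors has $\Cmax\le B_{\Cmax}$
and $M\le\Bmem$.
\end{definition}

\subsection{NP-completeness}

\begin{theorem}[\cite{MSV}]\label{thm:np}
In the Pebble Game model, BiObjectiveParallelTreeScheduling is
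NP-complete.
\end{theorem}

\begin{proof}
Rounding all start times down preserves precedence. In step $t$, the
rounded schedule has the running tasks and the files that the original had
just before time $t$. So a schedule with integer start times and no idle
step serves as a certificate, and the problem is in NP.

We reduce from \textsc{3-Partition}: given positive integers
$a_1,\dots,a_{3m}$ and $B$ with $\sum_i a_i=mB$ and $B/4<a_i<B/2$, decide
whether the $a_i$ can be split into $m$ groups of sum $B$ (necessarily
triples). This is NP-complete even with the numbers written in
unary~\cite{GJ}. Put $K=3m+1$. The root of our tree has children
$N_1,\dots,N_{3m}$, and $N_i$ has $Ka_i$ children, all leaves. Set
\[
  p=KB,\qquad B_{\Cmax}=2m+1,\qquad \Bmem=KB+3m .
\]

\textbf{From a partition to a schedule.} Run the $KB$ leaves of the $k$-th
group in step $2k-1$, their three parents in step $2k$, and the root in
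step $2m+1$. Before the last step, the memory holds at most $KB$ leaf
files and at most $3m$ others. In the last step it holds $3m+1\le\Bmem$
files.

\textbf{From a schedule to a partition.} If $N_i$ starts at time $s$, then
$1\le s\le 2m-1$, and the files of all its leaves are in memory throughout
$[s-1,s+1)$. This interval contains exactly one odd integer $2k-1$, and
$1\le k\le m$. Put $i$ in the group $S_k$. Counting the leaf files in
memory at time $2k-1$ gives
\[
  K\sum_{i\in S_k}a_i\le\Bmem<K(B+1).
\]
So each of the $m$ groups has sum at most $B$. As the total is $mB$, each
has sum exactly $B$.
\end{proof}

The choice of an odd instant replaces three steps of the proof
in~\cite{MSV,EMSV}: a bound on the number of simultaneous nodes $N_i$, an
exchange argument, and a backward induction on time.

\subsection{Joint minimization of both objectives}
\label{sec:joint}

A \emph{comb} consists of a path $v_1,\dots,v_k$ ending at the root $v_k$,
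called the \emph{spine}, and of a nonempty chain hanging from each $v_j$,
called \emph{tooth} $j$ (Figure~\ref{fig:comb}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=0.8]
  \foreach \x in {1,...,4}{
    \node[circle,draw,inner sep=1.5pt] (v\x) at (2*\x,0) {$v_{\x}$};
    \foreach \y in {1,...,4}{
      \node[circle,fill,inner sep=1.8pt] (t\x-\y) at (2*\x,-0.3-0.65*\y) {};
    }
    \draw[->] (t\x-4) -- (t\x-3);
    \draw[->] (t\x-3) -- (t\x-2);
    \draw[->] (t\x-2) -- (t\x-1);
    \draw[->] (t\x-1) -- (v\x);
  }
  \draw[->] (v1) -- (v2);
  \draw[->] (v2) -- (v3);
  \draw[->] (v3) -- (v4);
  \node at (9.1,0) {root};
\end{tikzpicture}
\caption{The comb of Theorem~\ref{thm:main} for $p=4$. Arrows go from
child to parent.}
\label{fig:comb}
\end{figure}

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\ge1$, and let $p>6\alpha\beta$ be an integer. In the
Pebble Game model, some comb has no $(\alpha,\beta)$-schedule on $p$
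processors. Hence, when $p$ is part of the input, no algorithm for
in-trees approximates the makespan within $\alpha$ and the peak memory
within $\beta$, whatever its running time.
\end{theorem}

\begin{proof}
\textbf{The tree.} Take $p$ teeth of $p$ nodes each.

\textbf{Makespan.} Run the teeth in parallel, then the spine. This shows
$\Copt\le2p$.

\textbf{Memory.} Run tooth $1$, $v_1$, tooth $2$, $v_2$, and so on, one
task at a time. The only files in memory are those of the current task,
the previous task, and the last finished spine node. This shows
$\Mopt\le3$.

\textbf{Both at once.} Every running task has its own file in memory. A
schedule with $M\le\beta\Mopt$ therefore runs at most $3\beta$ tasks at a
time, and the $p^2$ tooth nodes alone force
\[
  \Cmax\ge\frac{p^2}{3\beta}>2\alpha p\ge\alpha\Copt .\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The argument for
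$\Mopt\le3$ applies to every comb, so we are free to vary the teeth. Doing
so gives the bounds for a fixed platform.

\begin{theorem}\label{thm:fixed}
Fix $p\ge2$ and real numbers $\alpha,\beta\ge1$. If, in the Pebble Game
model, every comb has an $(\alpha,\beta)$-schedule on $p$ processors, then
\[
  \text{\textup{(a)}}\quad \alpha\beta\ge\frac{2p}{3},
  \qquad\qquad
  \text{\textup{(b)}}\quad \alpha\ge2-\frac1p .
\]
\end{theorem}

\begin{proof}
In both parts we consider an $(\alpha,\beta)$-schedule of a comb, so
$M\le3\beta$.

\textbf{(a) Long teeth.} Take $p$ teeth of $L$ nodes each, so that
$\Copt\le L+p$. A running non-leaf task holds its own file and the file of
a child. These pairs are disjoint for simultaneous tasks, because the
child has finished and has only one parent. Thus the $pL$ non-leaf tasks
run at most $3\beta/2$ at a time, and
\[
  pL\le\tfrac32\,\beta\cdot\alpha(L+p).
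\]
Divide by $L$ and let $L\to\infty$.

\textbf{(b) One longer tooth.} Give tooth $1$ exactly $L^2$ nodes, and add
$(p-1)L$ short teeth of $L$ nodes each. One processor can run tooth $1$
while each of the others runs $L$ short teeth. The spine has at most $pL$
nodes, so $\Copt\le L^2+pL$.

In the $(\alpha,\beta)$-schedule, $v_1$ starts at some time $\tau\ge L^2$.
No spine node has finished by then, so every tooth begun by time $\tau$
has a file in memory at time $\tau$. At least $(p-1)L-3\beta$ short teeth
must therefore be run entirely after $\tau$, and
\[
  \alpha(L^2+pL)\ge\Cmax\ge L^2+\frac{\bigl((p-1)L-3\beta\bigr)L}{p}.
\]
Divide by $L^2$ and let $L\to\infty$.
\end{proof}

Bound (a) is optimal up to a factor $3/2$, because every tree has a
$(p,1)$-schedule. To get one, take a schedule of minimum memory and run
its tasks one at a time, in order of start time. The files present while a
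task runs were all present when it started in the original schedule, and
the makespan is $n\le p\,\Copt$. Bound (b) shows that a makespan-optimal
algorithm has no finite memory ratio, already on two processors.

\section{Conclusion}

The inapproximability theorem of Marchal, Sinnen and Vivien follows from
two schedules of a square comb and the work bound. For fixed $p\ge2$,
combs also show that the best product $\alpha\beta$ that can be guaranteed
on unit-weight trees lies between $2p/3$ and $p$, and that any makespan
ratio better than Graham's $2-1/p$ excludes a finite memory ratio. We have
not determined whether the ratio $2-1/p$ itself can be combined with a
memory ratio that depends only on $p$.

\end{document}
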